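# How Much Must a Mediator Intervene When Content Providers Learn?

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommendation system can steer strategic content providers by sometimes sending users to content that is not their closest match. Ben-Porat, Goren, Rosenberg and Tennenholtz call the worst-case harm of such a mediator its *intervention cost*, and design mediators whose pure equilibrium is socially optimal. We ask what a given intervention cost can guarantee when the providers are only assumed to have no regret.

We answer this for $n$ providers who choose from a fine finite menu on the unit segment, with uniformly distributed users. With intervention cost $\beta/n$, where $0\le\beta\le1$, the best attainable price of anarchy over coarse correlated equilibria is $\frac73-\Theta(\beta^{1/3})\pm O(1/n)$. Thus every mediator with intervention cost $o(1/n)$ is asymptotically no better than no intervention. In contrast, any intervention cost above $\frac1{16n}$ suffices to make the social optimum the unique coarse correlated equilibrium. The lower bound is due to correlation: intervention cost $O(1/n^2)$ already makes the optimum the unique mixed Nash equilibrium.

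## 1 Introduction

Consider a platform that hosts $n$ blogs. Each blogger picks a topic in $[0,1]$ and wants as many readers as possible. Readers' tastes are spread uniformly over the segment, and a reader's cost is the distance to the blog recommended to him. If the platform always recommends the nearest blog, the bloggers play the location game of Hotelling (1929). Its pure equilibria can cost the readers twice the optimum.

Ben-Porat, Goren, Rosenberg and Tennenholtz (2019), henceforth BGRT, let the platform act as a *mediator* that may depart from the nearest match. Its *intervention cost* is the largest damage this causes over all strategy profiles. Their mediator LIME has intervention cost about $2/n$, and for $n\ge3$ it makes the optimal locations the only pure Nash equilibrium (PNE).

### 1.1 The connection to no-regret learning

Intervention cost matters because providers may fail to play the intended equilibrium. Yet the benefit of a mediator has been measured on the assumption that they do play it.

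A weaker assumption is that providers publish repeatedly and do as well in the long run as they would with any fixed topic. The limiting distributions of such play are the *coarse correlated equilibria* (CCE). A mediator with a single, optimal PNE may still have poor CCEs.

### 1.2 Our question: What does low intervention buy?

We fix a budget for the intervention cost and ask for the best social cost that can be guaranteed in every CCE. A lower bound must cover arbitrary mediators. These may treat players differently, react discontinuously, and spend the entire budget on a single deviator.

### 1.3 Our results

We consider uniform users and a finite menu of locations that contains a fine grid. The optimal social cost is $\frac1{4n}$. Our main result, Theorem 1, combines three statements.

- **Enough intervention gives the optimum.** A mediator with intervention cost $\frac1{16n}+\epsilon$ makes the optimal profile the unique CCE (Section 3). Its cost is asymptotically 32 times smaller than that of LIME, for small $\epsilon$.
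- **Little intervention gives almost nothing.** Every mediator with intervention cost $\beta/n$ has a CCE that costs at least $\frac73-O(\beta^{1/3}+1/n)$ times the optimum (Section 4). This is the main technical contribution.
- **The constant $\frac73$ and the exponent $\frac13$ are tight** (Section 5.1).

Section 5 also shows that intervention cost $O(1/n^2)$ makes the optimum the unique *mixed* Nash equilibrium. Allowing correlated play therefore multiplies the required intervention by $\Omega(n)$. The section closes with results on neutral mediators, continuous strategy sets and non-uniform users.

### 1.4 Related work

The closest work is BGRT, whose model we use. They bound the intervention cost of particular mediators and consider pure strategies only. For the unmediated game, Eaton and Lipsey (1975) describe the pure equilibria. Fournier and Scarsini (2019) show that the pure price of anarchy on networks is asymptotically at most 2.

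Coarse correlated equilibria go back to Moulin and Vial (1978). Blum et al. (2008) study no-regret play in Hotelling games, with fairness among sellers as the objective. Yao et al. (2023) bound user welfare under no-regret creators for top-$K$ recommendation. Neither work limits the damage of a mediator or optimizes over mediators.

Monderer and Tennenholtz (2004) implement outcomes by promising payments off the equilibrium path. Zhang et al. (2023) steer no-regret learners by combining such insurance with a small bonus for obedience. Our mediator in Section 3 applies this idea with users in place of money. Sandomirskiy and Wincelberg (2026) give general conditions for a CCE to be unique.

We borrow three further ideas. The minimax approach to correlated play is due to Hart and Schmeidler (1989). Bounding all CCEs through a fixed deviation is in the spirit of Roughgarden (2015). Fining a first offender and ranking identical agents are familiar from Abreu and Matsushima (1992) and Winter (2004).

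## 2 Mathematical Formulation

The game has the following components.

1. Users are uniformly distributed on $[0,1]$.
2. Each of $n\ge3$ players places a facility at a point of a *menu* $X$. A menu is a finite subset of $[0,1]$ containing all multiples of $\frac1{2n^2}$ in the segment.
3. A mediator $\mathcal M$ sends user $t$ to player $i$ with probability $\mathcal M(s,t)_i$ under the profile $s\in X^n$. These probabilities are measurable in $t$ and sum to one.
4. Player $i$ receives $\pi_i(s)=\int_0^1\mathcal M(s,t)_i\,dt$.

A finite menu guarantees that no-regret algorithms exist under every mediator. It may be arbitrarily fine, and none of our constants depends on it.

**Equilibrium.** For a distribution $\sigma$ over profiles, the regret of player $i$ with respect to $x\in X$ is
$$R_i(x,\sigma)=\mathbb E_{s\sim\sigma}\big[\pi_i(x,s_{-i})-\pi_i(s)\big].$$
We extend it linearly to mixed deviations. The distribution $\sigma$ is a CCE if all regrets are at most zero. A CCE that is a product distribution is a mixed Nash equilibrium.

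### 2.1 Social cost

The social cost is
$$\mathrm{SC}(\mathcal M,s)=\int_0^1\sum_i\mathcal M(s,t)_i\,|s_i-t|\,dt.$$
It is well known that $m$ facilities serve an interval of length $L$ at cost at least $L^2/(4m)$. Hence $\mathrm{SC}\ge\frac1{4n}$ always. We define
$$\mathrm{PoA}(\mathcal M)=4n\cdot\max_{\sigma\text{ a CCE}}\mathbb E_{s\sim\sigma}\,\mathrm{SC}(\mathcal M,s).$$

### 2.2 No intervention mediator

The mediator NIME recommends a nearest facility and breaks ties uniformly. It attains the cost $\frac1{4n}$ at the profile $o$ given by $o_i=\frac{2i-1}{2n}$.

The *cell* of player $i$ is $I_i=[\frac{i-1}n,\frac in)$, with the point 1 added to $I_n$. Player $i$ is *obedient* if $s_i=o_i$.

### 2.3 Intervention cost

Following BGRT, let
$$\mathcal I_n(\mathcal M)=\sup_s\big\{\mathrm{SC}(\mathcal M,s)-\mathrm{SC}(\mathrm{NIME},s)\big\}.$$
The object of this paper is
$$P_n(\beta)=\inf\{\mathrm{PoA}(\mathcal M):\mathcal I_n(\mathcal M)\le\beta/n\}.$$

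**Theorem 1.** *There are absolute constants $c,C>0$ such that for every $n\ge3$, every menu and every $\beta\in[0,1]$,*
$$\frac73-C\beta^{1/3}-\frac Cn\;\le\;P_n(\beta)\;\le\;\frac73-c\,\beta^{1/3}+\frac Cn .$$
*Moreover, $P_n(\beta)=1$ for every $\beta>\frac1{16}$.*

Table 1 compares the mediators. All proofs appear in the appendix, where $O(\cdot)$ hides absolute constants only.

| Mediator | Intervention cost | Worst PNE | Worst CCE |
|---|---|---|---|
| NIME | $0$ | $\to2$ | $\frac73\pm O(1/n)$ |
| LIME | $\approx 2/n$ | $1$ | $\ge\frac{2n}{n+1}$ |
| FINE (Section 5.2) | $O(1/n^2)$ | $1$ | $\ge\frac73-O(n^{-1/3})$ |
| RESERVE (Section 3) | $\le\frac1{16n}+\epsilon$ | $1$ | $1$ |

*Table 1: Equilibrium social cost divided by the optimum. The PNE entries for NIME and LIME and the intervention cost of LIME are earlier results, for the strategy set $[0,1]$.*

## 3 Reserved Audience Mediator (RESERVE)

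The mediator RESERVE promises each obedient player her own cell, whatever the others do. It has a parameter $\epsilon\in(0,1]$.

> **Algorithm 1: RESERVE.** Input: a profile $s$ and a user $t\in I_j$.
> 1. If player $j$ is obedient, return $j$.
> 2. Otherwise, if some player is obedient, then with probability $\epsilon$ return a uniformly random obedient player.
> 3. In all remaining cases, return $\mathrm{NIME}(s,t)$.

**Example 1.** Let $n=4$ and $s=(\frac18,\frac3{16},\frac58,1)$. Players 1 and 3 are obedient and keep their cells. Player 2 gets no user from $I_1$, although she is nearest to some of them. A user in $I_2\cup I_4$ goes to his nearest facility with probability $1-\epsilon$, and otherwise to player 1 or player 3.

### 3.1 Coarse correlated equilibrium

The promises add up to the whole market. Any bonus on top of them therefore leaves some player with positive regret.

**Theorem 2.** *Under RESERVE, the unique CCE is the point mass at $o$. Every distribution $\sigma$ satisfies*
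$$\Pr_{s\sim\sigma}(s\ne o)\le\frac n\epsilon\sum_iR_i(o_i,\sigma).$$

In particular, no-regret players select $o$ in all but a vanishing fraction of the rounds.

### 3.2 Intervention cost

**Lemma 1.** *It holds that $\mathcal I_n(\mathrm{RESERVE})\le\frac1{16n}+\epsilon$.*

Theorem 2 and Lemma 1 give the last assertion of Theorem 1.

## 4 The Limits of Low Intervention

Throughout this section, $\mathcal M$ is an arbitrary mediator and
$$b=\mathcal I_n(\mathcal M),\qquad \delta=\max\{(nb)^{1/3},\,1/n\}.$$
We write $\delta_0\le\frac18$ for a sufficiently small positive absolute constant. The key step is a distribution under which every fixed deviation loses about half of an average market share.

**Lemma 2.** *There is an absolute constant $C_0$ such that the following holds whenever $\delta\le\delta_0$. For every probability vector $w$ on the players and all mixed deviations $\nu_1,\dots,\nu_n$, some distribution $\sigma$ satisfies*
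$$\sum_iw_iR_i(\nu_i,\sigma)\le-\frac{1/2-C_0\delta}{n}.$$

Under NIME this is easy. Place the players on a randomly shifted lattice, so that each earns about $\frac1n$ and a deviator earns about $\frac1{2n}$. A mediator, however, can hand a deviator a share of order $\sqrt b$, which may be far more than $\frac1n$.

We counter this with *decoys*: a small random set of players who already play their deviations. A true deviator is indistinguishable from a decoy, so rewarding her requires rewarding the decoys as well. When $w$ is concentrated on few players there are too few useful decoys. In that case we also clear large intervals around a suitable group of players.

By the minimax theorem, one distribution has this slack against all deviations at once. The slack then pays for rare rounds in which all players crowd at an endpoint.

**Theorem 3.** *If $\delta\le\delta_0$, then $\mathrm{PoA}(\mathcal M)\ge\frac73-O(\delta)$.*

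This is the lower bound of Theorem 1. For $\delta>\delta_0$ that bound is trivial once $C$ is large.

**Corollary 1.** *As $n\to\infty$, the infimal intervention cost at which every CCE is socially optimal is $\Theta(1/n)$.*

## 5 Extensions

### 5.1 Configurable intervention cost

To match Theorem 3, we subsidize players who look like recent entrants. Sort the facilities and consider the $n-1$ gaps between consecutive ones. A gap is *short* if its length lies in $[\frac{0.25}n,\frac{0.8}n]$. A facility is *squeezed* if it has a short gap on each side.

> **Algorithm 2: SUBSIDY($\alpha$).** Start from the assignment of NIME. If at most $\alpha n$ facilities are squeezed, extend the interval served by each of them by $\alpha/n$ to the right.

**Theorem 4.** *Let $\alpha=0$ or $\frac{10}n\le\alpha\le\frac1{4800}$. Then SUBSIDY($\alpha$) has intervention cost at most $\alpha^3/n$ and price of anarchy at most $\frac73-\frac{\alpha}{12000}+O(1/n)$.*

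Take $\alpha=\beta^{1/3}/4800$, or $\alpha=0$ if this number is below $10/n$. This completes Theorem 1. Since SUBSIDY(0) is NIME, we also obtain $\mathrm{PoA}(\mathrm{NIME})=\frac73\pm O(1/n)$.

### 5.2 Independent players

Order the players with the odd indices first and the even indices after them. A player *strays* if she is outside her cell.

> **Algorithm 3: FINE($K$).**
> 1. The *culprit* is the first straying player. If nobody strays, she is the first disobedient player. If there is no culprit, use NIME.
> 2. Start from the assignment of NIME. If the culprit shares her location, give all her users to another player at that location.
> 3. Otherwise, pick a neighboring facility. Give it the mass $K/n$ of her users closest to it, or all her users if she has fewer.

**Theorem 5.** *There is an absolute constant $K$ such that, for every $n\ge3$ and every menu, $o$ is the unique mixed Nash equilibrium under FINE($K$). Its intervention cost is at most $K^2/n^2$.*

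By Theorem 3, the same mediator has a CCE that costs at least $\frac73-O(n^{-1/3})$ times the optimum.

### 5.3 Neutral mediators

BGRT call a mediator *neutral* if two players who exchange locations also exchange payoffs. LIME is neutral, whereas RESERVE and FINE are not. This asymmetry is necessary at any budget.

**Proposition 1.** *Every neutral mediator has a mixed Nash equilibrium that costs at least $\frac{2n}{n+1}$ times the optimum.*

### 5.4 Continuous strategy sets

On $X=[0,1]$, the lower bound persists whenever learning is possible. Call a jointly measurable mediator *learnable* if each player $i$ has a rule that chooses a mixed strategy $\nu_i^m$ from the past profiles $s^1,\dots,s^{m-1}$, such that for every sequence of profiles and every $x\in[0,1]$,
$$\frac1T\sum_{m\le T}\big[\pi_i(x,s^m_{-i})-\pi_i(\nu_i^m,s^m_{-i})\big]\le\eta_T,\qquad\text{where }\eta_T\to0 .$$

**Proposition 2.** *Let $X=[0,1]$, and let $\mathcal M$ be learnable with $\delta\le\delta_0$. For every $\eta>0$, some distribution has all regrets at most $\eta$ and costs at least $\frac73-O(\delta)$ times the optimum.*

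### 5.5 Non-uniform user distribution

For a general user density, let $o^*$ be an optimal profile, with cost $\mathrm{OPT}\le\frac1{2n}$. Run RESERVE with $o^*$ in place of $o$ and with the nearest-facility intervals of $o^*$ as cells.

**Proposition 3.** *If the menu contains the locations of $o^*$, then $o^*$ is the unique CCE, and the intervention cost is at most $\mathrm{OPT}+\epsilon$.*

## 6 Discussion

On the uniform segment, a platform that wants a constant-factor improvement for all no-regret play must risk damage of the same order as the optimal social cost. This is a worst-case statement. The excess cost in Theorem 3 comes from rare rounds of crowding, and a particular learning algorithm may avoid them.

Two questions remain open. We have not determined the least $\beta$ with $P_n(\beta)=1$; for large $n$ it lies between a small absolute constant and $\frac1{16}$. We also do not know whether correlated equilibria, which lie between mixed equilibria and CCEs, require intervention of order $1/n$.

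## A Omitted proofs from Section 3

**Proof of Theorem 2.** A player who deviates from $o$ can only receive users of her own cell, so $o$ is a PNE.

For every profile $s$ we have $\pi_i(o_i,s_{-i})\ge\frac1n$. If player $j$ is disobedient in $s$, then each $i\ne j$ also receives at least $\frac{\epsilon}{n(n-1)}$ from $I_j$ in the profile $(o_i,s_{-i})$. Payoffs sum to one, so
$$\sum_i\big[\pi_i(o_i,s_{-i})-\pi_i(s)\big]\ge\frac\epsilon n\,\mathbf 1_{s\ne o}.$$
Taking expectations proves the inequality, and uniqueness follows. ∎

**Proof of Lemma 1.** Users in the cells of disobedient players contribute at most $\epsilon$.

Consider a maximal run of $L$ consecutive obedient players. Their cells form an interval, which RESERVE serves at cost $\frac L{4n^2}$. Let $m$ be the number of facilities at distance less than $\frac1{2n}$ from this interval. Each of its users has a nearest facility among these $m$. Hence NIME pays at least
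$$\frac{L^2}{4mn^2}\ge\frac1{n^2}\Big(\frac L4-\frac m{16}\Big)$$
on the interval, and the run contributes at most $\frac m{16n^2}$.

Distinct runs are at least $\frac1n$ apart, so no facility is counted twice. Together the runs contribute at most $\frac1{16n}$. ∎

## B Omitted proofs from Section 4

Let $\xi=1/n^2$. Rounding a point of $[0,1]$ to the menu moves it by less than $\xi$. We write $|A|$ for the length of a set of users.

For a profile $s$, let $e_i(t)=|t-s_i|-\min_j|t-s_j|$, and let $V_i$ be the set of users whose unique nearest facility is $i$. Put
$$c_i=\int_0^1\mathcal M(s,t)_i\,e_i(t)\,dt,\qquad d_i=\int_{V_i}\sum_j\mathcal M(s,t)_j\,e_j(t)\,dt .$$
In every profile, $\sum_ic_i\le b$ and $\sum_id_i\le b$.

**Claim 1.** *For every $r>0$:*

*(a) $\pi_i(s)\le|\{t:e_i(t)<r\}|+c_i/r$.*

*(b) $\pi_i(s)\ge|\{t:e_j(t)\ge r\text{ for all }j\ne i\}|-d_i/r$.*

*(c) If a facility is located at $y\ge s_i+r$, then $e_i(t)\ge r$ for all $t\ge(s_i+y+r)/2$. The mirror statement also holds.*

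*Proof.* Parts (a) and (b) are Markov's inequality. For (c), we have $e_i(t)\ge|t-s_i|-|t-y|=\min\{2t-s_i-y,\;y-s_i\}\ge r$. ∎

### Proof of Lemma 2

We will specify a random *base profile* and probabilities $p_i$. Each player $i$ becomes a decoy with probability $p_i$, independently of the base profile and of the other players. A decoy plays an independent draw from $\nu_i$, and everyone else plays her base location. Let $\sigma$ be the resulting distribution.

Write $\mathbb E_i$ for expectation conditional on $i$ being a decoy. This conditioning does not change the law of $s_{-i}$. So for $p_i>0$,
$$R_i(\nu_i,\sigma)=\mathbb E_i\pi_i-\mathbb E\pi_i,\qquad \mathbb E_ic_i\le\frac{\mathbb Ec_i}{p_i}.\tag{1}$$
In particular, $R_i(\nu_i,\sigma)=0$ when $p_i=1$. Players with $w_i=0$ will have $p_i=0$, and we omit them from weighted sums.

Relabel the players so that $w_1\ge\dots\ge w_n$. Let $\kappa$ be a large absolute constant, fixed in Case 2, and define
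$$u_k=\frac{\kappa}{(kn)^{1/2}},\qquad v_k=\frac{\kappa\delta}{(k^2n)^{1/3}},\qquad\theta_k=\max\{u_k,v_k\}.$$

**Case 1: $w_k\le\theta_k$ for every $k$.**

Set $p_i=\min\{1,\delta\sqrt{nw_i}\}$ and $r_i=p_i/n$. By Cauchy–Schwarz, $\sum_ip_i\le\delta n$. The case assumption gives
$$\sum_iw_ip_i\le\sum_kv_k+\delta\sqrt n\sum_ku_k^{3/2}\le(3\kappa+4\kappa^{3/2})\,\delta.\tag{2}$$

Let $\gamma=\frac1{n-2}$, let $U$ be uniform on $(0,1)$, and put $z_j=(j-2+U)\gamma$ for $j=1,\dots,n$. *Slot* $j$ is the menu point nearest to $z_j$. Thus slot 1 is at 0 and slot $n$ is at 1. The base profile assigns players to slots by an independent, uniformly random bijection.

*Step 1: the payoff of a deviator.* Condition on $i$ being a decoy located at $x$, and write $r=r_i$. Call a slot *vacant* if it was assigned to a decoy. The set of vacant slots is independent of $U$.

The probability that $\ell$ given slots are all vacant is the average, over sets of $\ell$ players, of the product of their conditional decoy probabilities. By Maclaurin's inequality, this is at most the $\ell$-th power of the mean decoy probability. It is therefore at most $(\delta+1/n)^\ell\le(2\delta)^\ell$.

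Let $L=|\{t>x:e_i(t)<r\}|$. If $x+r+\xi>1$, then $L\le r+\xi$. Otherwise, let $j$ be the first index with $z_j\ge x+r+\xi$. The overshoot $z_j-(x+r+\xi)$ is uniform on $[0,\gamma)$, and slot $j$ lies in $[x+r,\,z_j+\xi]$.

Let $Z$ be the number of consecutive vacant slots starting at $j$. Then $\mathbb E_iZ\le\sum_{\ell\ge1}(2\delta)^\ell\le4\delta$.

- If $Z=0$, Claim 1(c) gives $L\le(z_j+\xi-x+r)/2$.
- If $Z\ge1$, then $L\le z_j+Z\gamma+\xi-x\le5Z\gamma$. This follows from Claim 1(c) if slot $j+Z$ exists, and from $z_n\ge1$ if it does not.

Consequently, $\mathbb E_iL\le\gamma/4+r+\xi+20\delta\gamma$. The users to the left of $x$ are handled symmetrically. By Claim 1(a) and (1),
$$\mathbb E_i\pi_i\le\frac{1/2+O(p_i+\delta)}n+\frac{\mathbb Ec_i}{p_ir_i}.\tag{3}$$

*Step 2: the payoff under $\sigma$.* Let $j$ now be the slot assigned to $i$. The point $z_j$ is uniform on an interval of length $n\gamma$, independently of the decoys. Hence some decoy lands within $\gamma$ of $z_j$ with probability at most $\delta n\cdot\frac2n=2\delta$. So with probability at least $1-p_i-\frac4n-2\delta$, player $i$ is not a decoy, $3\le j\le n-2$, and no decoy is within $\gamma$ of $z_j$.

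On this event her facility is within $\xi$ of $z_j$, and all other facilities are at least $\gamma-\xi$ from $z_j$. Every user within $(\gamma-r_i)/2-\xi$ of $z_j$ then belongs to the set in Claim 1(b). Hence
$$\mathbb E\pi_i\ge\frac{1-O(p_i+\delta)}n-\frac{\mathbb Ed_i}{r_i}.\tag{4}$$

*Step 3: summation.* If $0<p_i<1$, then $\frac{w_i}{r_i}\le\frac{w_i}{p_ir_i}=\delta^{-2}$. If $p_i=1$, then $R_i(\nu_i,\sigma)=0\le(-\frac12+p_i)/n$. Combining (1)–(4),
$$\sum_iw_iR_i(\nu_i,\sigma)\le-\frac1{2n}+\frac{O(\delta)}n+\frac{2b}{\delta^2}.$$
Since $b\le\delta^3/n$, this proves the lemma in Case 1.

**Case 2: $w_k>\theta_k$ for some $k$.**

In this case, the constants hidden in $O(\cdot)$ do not depend on $\kappa$. Take the least such $k$, and write $\omega=w_k$. Then
$$k\omega\le1,\qquad k\omega^2>\frac{\kappa^2}n,\qquad k^2\omega^3>\kappa^3b.\tag{5}$$
It follows that $\omega>\kappa^2/n$ and $k<n/\kappa^2\le n/2$.

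Let $G=\{j:k/2\le j\le k\}$, which has at least $k/2$ members. By the minimality of $k$, each $j\in G\setminus\{k\}$ satisfies $\omega\le w_j\le\theta_j\le2\theta_k<2\omega$.

Set $p_i=\min\{1,\frac{w_i}{4\omega}\}$. Then $p_j\le\frac12$ for $j\in G$, and $p_j\le\frac14$ for $j>k$. Also $\sum_ip_i\le\frac1{4\omega}$.

Divide $[0,1]$ into $\lceil256/\omega\rceil$ open *blocks* of equal length $h$, so that $\frac\omega{257}\le h\le\frac\omega{256}$ and $kh\le1$. Put $Q=kh^2$. The base profile is built as follows and then rounded to the menu.

- The members of $G$ are assigned distinct blocks uniformly at random, and sit at their centers.
- The players $j>k$, called *fillers*, have homes at the midpoints of $n-k$ equal parts of $[0,1]$. A filler whose home is in an assigned block sits at the nearer endpoint of that block. The other fillers sit at home.
- All remaining players sit at 0.

*Step 1: the payoffs under $\sigma$.* A member of $G$ is not a decoy with probability at least $\frac12$. Independently, her block contains no other decoy with probability at least $1-\frac h{4\omega}\ge\frac12$.

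When both events occur, each user within $h/8$ of the center is closer to her than to anyone else by at least $h/4-2\xi$. For large $\kappa$, this is at least $h/5$. Applying Claim 1(b) with $r=h/5$, and using $b\le1/n$,
$$\sum_{j\in G}w_j\,\mathbb E\pi_j\ge\omega\Big(\frac k2\cdot\frac14\cdot\frac h4-\frac{5b}h\Big)\ge8Q-O(1/n).\tag{6}$$

*Step 2: the payoff of a deviator.* Condition on $i$ being a decoy located at $x$. Let $F(t)$ be the distance from $t$ to the nearest home of a filler who is not a decoy, with $F=\infty$ if there is none.

For $0\le u\le1$, at least $nu/2-2$ fillers other than $i$ have homes within $u$ of $t$. Hence $\Pr(F(t)>u)\le4^{2-nu/2}$. Integrating, for every $\rho\ge0$,
$$\int_0^1\Pr\big(|t-x|<2F(t)+\rho\big)\,dt\le2\rho+O(1/n).\tag{7}$$

Suppose that $e_i(t)<Q$. If $t$ is in no assigned block, the filler defining $F(t)$ was displaced by at most $F(t)$ before rounding, so $|t-x|<2F(t)+Q+\xi$. If $t$ is in an assigned block, then $|t-x|<F(t)+h+Q+\xi$.

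The user $t$ is in an assigned block with probability at most $kh\le1$, independently of $F(t)$. By (7),
$$\mathbb E_i\,|\{t:e_i(t)<Q\}|\le2Q+kh\,(2h+2Q)+O(1/n)\le6Q+O(1/n).$$
For $0<p_i<1$ we have $w_i/p_i=4\omega$. Claim 1(a) with $r=Q$, together with (1), gives
$$\sum_{i:\,p_i<1}w_i\,\mathbb E_i\pi_i\le6Q+O(1/n)+\frac{4\omega b}Q.\tag{8}$$

*Step 3: summation.* By (5), $Q^2\ge k^2\omega^4/257^4\ge\kappa^3\omega b/257^4$. So the last term of (8) is at most $Q$ for large $\kappa$. Subtracting (6) from (8) and using (5) again,
$$\sum_iw_iR_i(\nu_i,\sigma)\le-Q+O(1/n)\le-\frac{\kappa^2}{257^2\,n}+O(1/n).$$
This is at most $-1/n$ once $\kappa$ is large enough. ∎

### Proof of Theorem 3

Let $\lambda=(\frac12-C_0\delta)/n$, which is positive for small $\delta_0$. Consider the finite zero-sum game with rows $(i,x)$, columns $s\in X^n$, and entries $\pi_i(x,s_{-i})-\pi_i(s)$. A mixed row is a pair $(w,\nu)$. By Lemma 2 and the minimax theorem, some distribution $\sigma^0$ satisfies $R_i(x,\sigma^0)\le-\lambda$ for all $i$ and $x$.

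Let $\tau$ place all players at 0 or all players at 1, each with probability $\frac12$. Its social cost is $\frac12$. Apply Claim 1(a) and (c) with $r=\delta$, noting that $b/\delta\le\delta$. A deviator at $x$ earns at most $1-\frac x2+2\delta$ against the first profile, and at most $\frac{1+x}2+2\delta$ against the second. Hence $R_i(x,\tau)\le\frac34+2\delta$.

Set
$$q=\frac{\lambda}{\lambda+\frac34+2\delta}\ge\frac{2/3-O(\delta)}n .$$
Then $(1-q)\sigma^0+q\tau$ has no positive regret, so it is a CCE. Its social cost is at least
$$\frac{1-q}{4n}+\frac q2\ge\frac{7/3-O(\delta)}{4n}.\qquad∎$$

## C Omitted proofs from Section 5

### Proof of Theorem 4

Moving one boundary by $\alpha/n$ costs $\int_0^{\alpha/n}2u\,du=\alpha^2/n^2$. At most $\alpha n$ boundaries move, which gives the intervention cost.

For a profile $s$, let $g_1,\dots,g_{n-1}$ be its gaps. Let $a$ and $a'$ be the distances from 0 and from 1 to the nearest facility. Define $\Phi=\frac12\sum g_j^2+\frac34(a^2+a'^2)$. Then
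$$\mathrm{SC}(\mathrm{NIME},s)=\frac14\sum_jg_j^2+\frac{a^2+a'^2}2=\frac23\Phi-\frac1{12}\sum_jg_j^2.\tag{9}$$
Call a gap *regular* if its length lies in $[\frac{0.9}n,\frac{1.1}n]$, and let $k$ be the number of irregular gaps. Expanding $\sum(g_j-\frac1n)^2$ gives
$$\sum_jg_j^2\ge\frac1n-\frac{2(a+a')}n+\frac k{100n^2}.\tag{10}$$

Fix a CCE. The expected payoff of any fixed deviation, averaged over the players, is at most $\frac1n$. Deviating to 0 earns at least $a/2$, and deviating to 1 earns at least $a'/2-\alpha/n$. Hence $\mathbb E(a+a')=O(1/n)$.

Next, let player $i$ deviate to a uniformly random point, rounded to the menu. We bound her expected payoff against a fixed profile $s$ in three parts.

- *Her share under NIME.* Inside a gap of $s$ she earns at least half its length. At a point $x<a$ she earns at least $(x+a)/2$, and symmetrically near 1. Integrating, she earns at least $\Phi-O(n^{-2})$.
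- *Her loss.* She loses at most $\alpha/n$, and only if her left neighbor is squeezed. She is then within $0.8/n$ to the right of a short gap of $s_{-i}$. That profile has at most $k+1$ irregular gaps, so this has probability at most $3(k+1)/n$.
- *Her gain.* Suppose that $\alpha>0$ and that the event $B=\{k\le\alpha n/10\}$ holds. After the deviation there are at most $k+3\le\alpha n$ short gaps, so subsidies are paid. The profile $s_{-i}$ has at least $n/2$ regular gaps, and she is squeezed whenever her random point falls in the middle third of one. So she gains $\alpha/n$ with probability at least $0.15$.

Together, these bounds give
$$\mathbb E\Phi\le\frac1n-\frac{0.15\,\alpha}n\Pr(B)+\frac{3\alpha}{n^2}\,\mathbb Ek+O(n^{-2}).$$
Substituting this and (10) into (9),
$$\mathbb E\,\mathrm{SC}(\mathrm{NIME},s)\le\frac7{12n}-\frac{\alpha\Pr(B)}{10n}-\Big(\frac1{1200}-2\alpha\Big)\frac{\mathbb Ek}{n^2}+O(n^{-2}).$$
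We have $2\alpha\le\frac1{2400}$ and $\mathbb Ek\ge(1-\Pr(B))\,\alpha n/10$. So the right side is at most $\frac7{12n}-\frac\alpha{24000n}+O(n^{-2})$.

The intervention adds at most $\frac{\alpha^3}n\le\frac\alpha{48000n}$. Multiplying by $4n$ completes the proof. ∎

### Proof of Theorem 5

A redirected user at distance $u$ from the old boundary travels at most $2u$ farther. So the intervention cost is at most $K^2/n^2$.

A culprit whose NIME share is $V$ receives at most $(V-K/n)^+$. Every other player receives at least her NIME share, which is positive. An obedient player is never the culprit.

Let $K\ge2$. A unilateral deviator from $o$ is the culprit and has $V\le2/n$, so $o$ is a PNE.

Now let $(\sigma_1,\dots,\sigma_n)$ be a mixed equilibrium. Suppose first that nobody ever strays, but somebody disobeys with positive probability. The first such player is the culprit whenever she disobeys, and she then has $V\le2/n$. She earns zero from that action and would gain by obeying, a contradiction.

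It remains to exclude straying. Let $i$ be the first player who strays with positive probability, and let $x\notin I_i$ be in her support. At $x$ she is surely the culprit. Her equilibrium payoff $u^*$ therefore satisfies
$$0<u^*\le\mathbb E(V-K/n)^+,\tag{11}$$
where $V$ is her NIME share at $x$. This is impossible if $n\le K$, so assume $n>K$.

Let $\mu=\sum_j\sigma_j$. Let $P$ be the longest prefix of the order such that, with probability at least $\frac12$, no member of $P$ strays. By independence, the expected number of straying members of $P$ is at most $\ln2$.

Call the player immediately after $P$, if there is one, the *pivot*, and call all later players *safe*. If there is a pivot, then with probability above $\frac12$ she or one of her predecessors strays. In that event no safe player is the culprit, wherever she locates.

*Step 1: every open interval $J\subset[0,1]$ of length $32/n$ has $\mu(J)\ge\frac14$.* The interval contains at least 15 cells of odd players. If $P$ contains all odd players, then $\mu(J)\ge15-\ln2$.

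Otherwise all even players are safe, and one of them earns at most $3/n$. A point in an interval free of other facilities has a NIME share of at least half the interval's length. So by moving into $J$ she would earn at least $(\frac12-\mu(J))\frac{16}n$. Hence $\mu(J)\ge\frac5{16}$.

*Step 2: $u^*$ is exponentially small in $K$.* By independence, an interval $J$ is empty with probability at most $e^{-\mu(J)}$. If an interval contains at most one facility, then one of its halves is empty.

Let $H^+(y)$ be the distance from $y$ to the second facility strictly to its right, counted with multiplicity, or to 1 if there is none. Define $H^-(y)$ symmetrically. Step 1 gives
$$\Pr\big(H^\pm(y)>u\big)\le2e^{-\lfloor nu/64\rfloor/4}\le3e^{-nu/256}.$$
Since $V\le H^-(x)+H^+(x)$, inequality (11) yields $u^*=O(e^{-K/512}/n)$.

*Step 3: $\mu(I_i)\le C_1$ for a constant $C_1$ independent of $K$.* The users sent to facilities in $I_i$ lie between the second facility to the left of $I_i$ and the second to its right, or the corresponding endpoints of the segment. By the tail bound in Step 2, their expected mass is $O(1/n)$.

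A safe player can choose one of $2n$ equal open intervals at random and locate inside it. Against any profile, at least half of these intervals are free. She therefore earns at least $\frac12\cdot\frac12\cdot\frac1{4n}=\frac1{16n}$, and so does every action in her support.

Thus the safe players contribute $O(1)$ to $\mu(I_i)$. Player $i$, the pivot and the other members of $P$ contribute at most $2+\ln2$.

*Step 4: $u^*$ is bounded below independently of $K$.* Split $I_i$ into $m=\lceil2C_1\rceil$ equal open intervals, and take $K\ge m$. Since $n>K$, each of them contains a menu point. One of them, $J$, has $\mu(J)\le\frac12$.

If the other players all stay in their cells with probability at least $\frac14$, then $i$ earns at least $\frac1{8n}$ at $o_i$. Otherwise, with probability at least $\frac14$, the interval $J$ is free and some other player strays. Moving into $J$ then earns at least $\frac1{8mn}$ in expectation.

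In both cases $u^*\ge\frac1{8mn}$, which contradicts Step 2 for large $K$. ∎

### Proofs of Propositions 1–3

**Proof of Proposition 1.** By neutrality, all players have the same payoff function against opponents who independently use a common mixed strategy. Kakutani's theorem gives an equilibrium $(\nu,\dots,\nu)$.

We have $\int_0^1\nu([t-u,t+u])\,dt\le2u$. By Jensen's inequality, the expected social cost is at least
$$\int_0^{1/2}\!\!\int_0^1\big(1-\nu([t-u,t+u])\big)^n\,dt\,du\ge\int_0^{1/2}(1-2u)^n\,du=\frac1{2(n+1)}.\qquad∎$$

**Proof of Proposition 2.** The proof of Lemma 2 does not use the finiteness of $X$. Fix $\nu_1,\dots,\nu_n$. The vectors $(R_i(\nu_i,\sigma))_i$ form a bounded convex subset of $\mathbb R^n$. By Lemma 2 and separation, one of them has all coordinates at most $-\lambda+\delta/n$, which is negative for small $\delta_0$.

Mix the corresponding distribution with $\tau$ as in Theorem 3. This gives a distribution $\sigma(\nu)$ with $R_i(\nu_i,\sigma(\nu))\le0$ for all $i$ and with cost at least $(\frac73-O(\delta))/(4n)$. By Carathéodory's theorem we may take it to have finite support.

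In round $m$, let the learning rules propose $\nu^m$, and draw $s^m$ from $\sigma(\nu^m)$. Consider the average of the laws of $s^1,\dots,s^T$. It has the stated cost. Adding the learning guarantee to the inequalities $R_i(\nu_i^m,\sigma(\nu^m))\le0$ shows that all its regrets are at most $\eta_T$. Now take $T$ large. ∎

**Proof of Proposition 3.** Every cell has positive mass, since otherwise relocating its facility would lower the cost. Let $m_0$ be the smallest of these masses. The proof of Theorem 2 applies with $\epsilon m_0$ in place of $\epsilon/n$.

Users in obedient cells travel a total distance of at most $\mathrm{OPT}$. The other users travel at most $\epsilon$ more than under NIME. ∎
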